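\documentclass[a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tc}{\tilde{c}}

\title{Short proof of the finite-shot error bound for quantum\\ optimal transport loss via mean squared error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport provides a loss function for training a quantum circuit to reproduce an ensemble of quantum states.
On a quantum device this loss must be estimated from finitely many measurements, and Tezuka, Uno, and Yamamoto gave an explicit bound on the resulting error.
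However, their argument passes through three lemmas, which deal with the bias and variance of the estimated ground cost and with the supports of two optimal plans.
In this paper, we prove the same bound, with the same hypothesis and constants, in a few lines.
The key observation is that every transport plan between two ensembles of $M$ equally weighted states has Euclidean norm at most $M^{-1/2}$.
The proof then needs only the variance of a sample mean and the inequalities of Cauchy--Schwarz and Markov.
It also shows that both lower-order terms of the bound can be deleted, and it avoids a gap in the original argument.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many tasks in quantum machine learning take quantum states as their data.
One of them is generative modeling, in which a circuit is trained until its outputs resemble a given ensemble of states.
Since different ensembles can have the same density matrix, the loss function should compare the ensembles themselves.
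For this purpose Tezuka, Uno, and Yamamoto \cite{TUY} introduced an \emph{optimal transport loss (OTL)} whose ground cost is obtained from single-qubit measurements.
Transport losses have since been used in quantum diffusion models \cite{Zhang}, and Yao, Li, Chen, and Zhuang \cite{Yao} have studied the sample complexity of the Wasserstein distance between ensembles when arbitrary measurements are allowed.

In practice, each ground cost is estimated from a finite number $N_s$ of measurements, or shots.
The main quantitative result proved in Ref.~\cite{TUY}, its Proposition~12, bounds the error that this causes in the OTL of two ensembles of $M$ states by an explicit quantity of order $\sqrt{M/N_s}$.\footnote{All numbering and comments refer to the arXiv version of October 2022. Theorem~4 there is quoted from Weed and Bach \cite{WB}. The only other proposition, Proposition~9, says that the OTL is a divergence if the ground cost is one. This holds for the standard reason that the coupling $(X,X)$ has zero cost, while any coupling $(X,Y)$ of zero cost has $X=Y$ almost surely.}
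The difficulty is that the optimal plan for the estimated cost depends on the measurement noise.
The proof in Ref.~\cite{TUY}, which is the only earlier one that we know, tracks the entries on which the exact and the estimated optimal plans are supported.

Perturbation of the ground cost has also been studied in the classical setting.
Hundrieser, Mordant, Weitkamp, and Munk \cite{HMWM} derive limit distributions for the transport value under estimated costs.
Closest to our argument is the work of Keriven \cite{Keriven}, who bounds the change of the optimal value by the largest change in the cost of a plan.
He deduces a bound by the largest entrywise error, and he obtains Frobenius-norm bounds under entropic regularization.
However, the direct use of the largest entrywise error does not recover the inequality of Ref.~\cite{TUY}; see Sec.~\ref{sec:comparison}.

In this paper, we bound the mean squared error of the OTL, applying the Cauchy--Schwarz inequality to all plans at once.
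The ingredients are standard.
The comparison of two minima is the one in the proof of Proposition~1 of Ref.~\cite{Keriven}.
The square root in the ground cost is handled as in the usual comparison of the Hellinger distance with the $\chi^2$ divergence \cite{GS}.
Controlling a random optimum through the moments of the individual coefficients, whatever their dependence, is also an old idea \cite{Aven,BNT}.
Our contribution is to observe that together they give the whole inequality of Ref.~\cite{TUY}, constants included.

Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:analysis} states the result and compares the arguments, and Section~\ref{sec:conclusion} concludes.
The complete proof is Appendix~\ref{app:main}, which uses no result from the cited papers.

\section{Preliminaries}
\label{sec:preliminaries}

We recall the loss in Sec.~\ref{sec:loss} and its estimator in Sec.~\ref{sec:estimator}.

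\subsection{Local ground cost and transport loss}
\label{sec:loss}

Fix $n$-qubit training states $\{\ket{\psi_i}\}_{i=1}^{M}$ and model states $\{U_j\ket{0}^{\otimes n}\}_{j=1}^{M_g}$.
In Ref.~\cite{TUY}, $U_j=U(\boldsymbol{z}_j,\boldsymbol{\theta})$ is a circuit with latent variable $\boldsymbol{z}_j$ and parameters $\boldsymbol{\theta}$; here it may be any unitary.

\begin{definition}[Local ground cost \cite{Khatri,TUY}]
Let $p^{(k)}_{i,j}$ be the probability that the $k$-th qubit of $U_j^\dagger\ket{\psi_i}$ gives the outcome $0$ in the computational basis.
The local ground cost is
\begin{equation}
c_{i,j}=\sqrt{\frac1n\sum_{k=1}^n\bigl(1-p^{(k)}_{i,j}\bigr)}\ \in[0,1].
\end{equation}
\end{definition}

\begin{definition}[Empirical optimal transport loss \cite{PC,TUY}]
A transport plan is a non-negative $M\times M_g$ matrix $\pi$ whose rows each sum to $1/M$ and whose columns each sum to $1/M_g$.
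The OTL of a cost matrix $a$ is the minimum over all plans
\begin{equation}
\cL_a=\min_{\pi}\sum_{i,j}a_{i,j}\pi_{i,j}.
\end{equation}
\end{definition}

\subsection{Estimation from a finite number of shots}
\label{sec:estimator}

\begin{definition}[Finite-shot estimator {\cite[Appendix~D]{TUY}}]
For each pair $(i,j)$, measure $N_s$ independent copies of $U_j^\dagger\ket{\psi_i}$, and let $Y^{(s)}_{i,j}$ be the fraction of the $n$ qubits that give the outcome $1$ in the $s$-th shot.
The estimated ground cost is
\begin{equation}
\tc_{i,j}=\sqrt{\frac1{N_s}\sum_{s=1}^{N_s}Y^{(s)}_{i,j}}.
\end{equation}
\end{definition}

Probabilities, expectations $\E$, and variances $\V$ refer to the measurement outcomes.
We use only that $\tc_{i,j}^{\,2}$ is the average of $N_s$ independent random variables with values in $[0,1]$ and mean $c_{i,j}^2$.
In particular, no independence is required between different qubits or between different pairs $(i,j)$.

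\section{Performance analysis of the estimated loss}
\label{sec:analysis}

We first state the error bound in Sec.~\ref{sec:result}.
Then, in Sec.~\ref{sec:comparison}, we describe how its proof differs from the existing arguments.

\subsection{Approximation error due to the finite number of shots}
\label{sec:result}

The following is Proposition~12 of Ref.~\cite{TUY}, together with the sharper form that our proof gives.

\begin{proposition}
\label{prop:main}
Let $M_g=M$, and assume that $c_{i,j}>g>0$ for all $i,j$.
Then every $\delta>0$ satisfies
\begin{equation}
\label{eq:sharp}
P\left(|\cL_c-\cL_{\tc}|\ge\sqrt{\frac{2M}{\delta}}\sqrt{\frac{1-g}{N_s}}\right)\le\delta,
\end{equation}
and hence also
\begin{equation}
\label{eq:original}
P\left(|\cL_c-\cL_{\tc}|\ge
\sqrt{\frac{2M}{\delta}}\sqrt{\frac{1-g}{N_s}+\frac{(1-g)^2}{4N_s^2g}}
+\frac{1-g}{2N_s\sqrt g}\right)\le\delta.
\end{equation}
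\end{proposition}

See Appendix~\ref{app:main} for the proof.
Equation~\eqref{eq:original} is the inequality of Ref.~\cite{TUY}, and Eq.~\eqref{eq:sharp} shows that the two terms that diverge as $g\to0$ are unnecessary.
The same computation covers ensembles that have different sizes or are not separated, as we check in Appendix~\ref{app:general}.

\begin{corollary}
\label{cor:general}
For arbitrary $M$ and $M_g$, if $c_{i,j}\ge g\ge0$ for all $i,j$, then
\begin{equation}
\E\bigl[(\cL_c-\cL_{\tc})^2\bigr]\le\frac{\min(M,M_g)\,(1-g^2)}{N_s}.
\end{equation}
\end{corollary}

The case $g=0$ is relevant to learning, because training aims to bring the model states close to the data.

\subsection{Comparison with the existing arguments}
\label{sec:comparison}

The proof in Appendix~C of Ref.~\cite{TUY} has four stages.
Lemma~13 bounds the bias and the variance of the square root of a sample mean, using a polynomial lower bound for the square root.
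Lemma~14 bounds the error of the OTL by the largest error on the supports of the two optimal plans.
Lemma~15 uses optimal plans with only $M$ non-zero entries to turn entrywise tail bounds into a tail bound for the OTL.
Finally, Chebyshev's inequality is applied with a correction for the bias.
In our proof, the error is measured directly from $c_{i,j}$, so that no bias has to be estimated.
Moreover, the norm bound holds for every plan, so that nothing has to be known about the structure of the optimal ones.

This also settles two points that the original argument leaves open.
\begin{itemize}
\item
Lemma~15 asserts that, if each entry has error at least $t$ with probability at most $\delta/(2M)$, then the OTL has error at least $t$ with probability at most $\delta$.
Its proof treats the support of the estimated optimal plan as fixed, and the assertion fails for general random costs.
For example, take the $4\times4$ matrix of ones and replace one uniformly chosen entry by $0$.
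The hypothesis holds with $t=1/4$ and $\delta=1/2$, but the OTL always decreases by $1/4$.
Our replacement, Eq.~\eqref{eq:plans}, holds for every measurement outcome.
\item
The original threshold is derived in terms of the mean of the quantity under the square root, which is $c_{i,j}^2$, and is then stated with $g$ in place of that mean.
The hypothesis gives only $c_{i,j}^2>g^2$.
In our proof the factor $2$, which is no longer needed to count two supports, absorbs this difference.
\end{itemize}

Another natural route starts from $|\cL_c-\cL_{\tc}|\le\max_{i,j}|c_{i,j}-\tc_{i,j}|$ \cite[Proposition~1]{Keriven} and takes a union bound over all $M^2$ entries.
With second moments, this gives $M$ in place of $\sqrt M$ in Eq.~\eqref{eq:sharp}.
With Hoeffding's inequality and $|c_{i,j}-\tc_{i,j}|\le|c_{i,j}^2-\tc_{i,j}^{\,2}|/g$, it gives the threshold $g^{-1}\sqrt{\ln(2M^2/\delta)/(2N_s)}$ for $0<\delta<1$.
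The latter is better for large $M$ at fixed $g$ and $\delta$, so the order $\sqrt M$ is not optimal.
However, it lacks the factor $\sqrt{1-g}$, and therefore does not imply Eq.~\eqref{eq:original} over the whole range of parameters.

\section{Conclusion}
\label{sec:conclusion}

The finite-shot bound of Tezuka, Uno, and Yamamoto follows from two facts: each estimated ground cost has mean squared error at most $(1-c_{i,j}^2)/N_s$, and each transport plan has squared norm at most $1/M$.
Neither fact depends on the locality of the measurement.
The proof thus applies to any ground cost that is estimated as the square root of an average of independent outcomes in $[0,1]$, such as the trace distance between pure states obtained from the inversion test.
It does not control the gradient of the OTL, which depends on the optimal plan and not only on the optimal value; a comparably simple estimate for the gradient would be of interest.

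\begin{thebibliography}{99}
\bibitem{TUY}
H.~Tezuka, S.~Uno, and N.~Yamamoto.
Generative model for learning quantum ensemble via optimal transport loss.
arXiv:2210.10743, 2022.

\bibitem{Zhang}
B.~Zhang, P.~Xu, X.~Chen, and Q.~Zhuang.
Generative quantum machine learning via denoising diffusion probabilistic models.
arXiv:2310.05866, 2023.

\bibitem{Yao}
J.~Yao, P.~Li, X.~Chen, and Q.~Zhuang.
Hierarchy of discriminative power and complexity in learning quantum ensembles.
arXiv:2601.22005, 2026.

\bibitem{WB}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
\emph{Bernoulli}, 25:2620--2648, 2019.

\bibitem{HMWM}
S.~Hundrieser, G.~Mordant, C.~A.~Weitkamp, and A.~Munk.
Empirical optimal transport under estimated costs: Distributional limits and statistical applications.
arXiv:2301.01287, 2023.

\bibitem{Keriven}
N.~Keriven.
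Entropic optimal transport in random graphs.
arXiv:2201.03949, 2022.

\bibitem{GS}
A.~L.~Gibbs and F.~E.~Su.
On choosing and bounding probability metrics.
\emph{International Statistical Review}, 70:419--435, 2002.

\bibitem{Aven}
T.~Aven.
Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables.
\emph{Journal of Applied Probability}, 22:723--728, 1985.

\bibitem{BNT}
D.~Bertsimas, K.~Natarajan, and C.-P.~Teo.
Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds.
\emph{SIAM Journal on Optimization}, 15:185--209, 2004.

\bibitem{Khatri}
S.~Khatri, R.~LaRose, A.~Poremba, L.~Cincio, A.~T.~Sornborger, and P.~J.~Coles.
Quantum-assisted quantum compiling.
\emph{Quantum}, 3:140, 2019.

\bibitem{PC}
G.~Peyr\'e and M.~Cuturi.
Computational optimal transport.
\emph{Foundations and Trends in Machine Learning}, 11:355--607, 2019.
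\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}
First, fix a pair $(i,j)$ and drop the indices.
A shot $Y\in[0,1]$ has mean $c^2$ and satisfies $Y^2\le Y$, so $\V[Y]\le c^2(1-c^2)$.
Since $|\tc-c|=|\tc^{\,2}-c^2|/(\tc+c)\le|\tc^{\,2}-c^2|/c$, and $\tc^{\,2}$ is the average of $N_s$ independent shots,
\begin{equation}
\label{eq:entry}
\E\bigl[(\tc-c)^2\bigr]\le\frac{\V[\tc^{\,2}]}{c^2}\le\frac{1-c^2}{N_s}\le\frac{2(1-g)}{N_s},
\end{equation}
where the last step uses $1-c^2=(1+c)(1-c)$ and $g<c\le1$.

Next, the entries of any plan $\pi$ lie in $[0,1/M]$ and sum to $1$, so $\sum_{i,j}\pi_{i,j}^2\le1/M$.
The minima of two functions on the same set differ by at most the largest difference of their values.
Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:plans}
(\cL_c-\cL_{\tc})^2
\le\max_\pi\Bigl(\sum_{i,j}(c_{i,j}-\tc_{i,j})\pi_{i,j}\Bigr)^2
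\le\frac1M\sum_{i,j}(c_{i,j}-\tc_{i,j})^2.
\end{equation}

Finally, applying Eq.~\eqref{eq:entry} to the $M^2$ terms gives $\E[(\cL_c-\cL_{\tc})^2]\le2M(1-g)/N_s$.
This bound is positive because $g<1$, so Markov's inequality for $(\cL_c-\cL_{\tc})^2$ yields Eq.~\eqref{eq:sharp}.
Equation~\eqref{eq:original} follows because its threshold is larger.
\end{proof}

\section{Proof of Corollary~\ref{cor:general}}
\label{app:general}

\begin{proof}
The bound $\E[(\tc-c)^2]\le(1-c^2)/N_s$ in Eq.~\eqref{eq:entry} needs only $c>0$.
It also holds for $c=0$, since every shot then vanishes almost surely.
The entries of a plan are at most $1/\max(M,M_g)$, so Eq.~\eqref{eq:plans} holds with this factor in place of $1/M$.
Its sum now has $MM_g$ terms, each of expectation at most $(1-g^2)/N_s$, and $MM_g/\max(M,M_g)=\min(M,M_g)$.
\end{proof}

\end{document}
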